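\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\RN}{\mathcal R_N}

\allowdisplaybreaks
\begin{document}

\begin{center}
\large\bf A short proof of the central limit theorem for sample covariance matrices\\
with iid diagonal population
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

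\begin{abstract}
Let $\{\lambda_j\}$ be the eigenvalues of
$$X^T\Sigma X,$$
where $\sqrt N X$ is a real $M\times N$ matrix with iid standardized entries and bounded moments of all orders, and $\Sigma$ is an independent diagonal matrix whose entries are iid with support $[l,1]$, $0<l<1$. Assume $|M/N-\gamma_0|\le N^{-1/2-c_0}$ with $c_0>0$ and $\gamma_0\in(0,\infty)\setminus\{1\}$. Lee and Li used a local law to show that
$$\frac1{\sqrt N}\sum_jf(\lambda_j)$$
has Gaussian fluctuations when $f$ is analytic near the smallest interval containing the nonzero part of the limiting spectrum. We give a short proof based on rank-one updates. The Efron--Stein inequality reduces the statistic to a sum of iid variables, and a barrier argument excludes outliers. The proof removes the hypothesis of Lee and Li on the convergence of the spectral edges. It also restores a factor $\gamma_0$ that is missing from their variance formula.
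\end{abstract}

\tableofcontents

\section{Background}

Let $X$ be an $M\times N$ matrix with iid centered entries of variance $1/N$, and let $\Sigma$ be a nonnegative diagonal matrix. The sample covariance matrix $\Sigma^{1/2}XX^T\Sigma^{1/2}$ has the same nonzero eigenvalues as
\begin{equation}\label{eq:S}
S=X^T\Sigma X.
\end{equation}
If $M/N\to\gamma_0$ and the empirical distribution of $\Sigma$ tends to $\nu$, then the empirical distribution of the eigenvalues $\{\lambda_j\}$ of $S$ tends to a deterministic measure $\mu_{fc}$. This goes back to Marchenko and Pastur \cite{MP}; see also \cite{SB95}.

The next question concerns the fluctuation of the linear statistic
\begin{equation}\label{eq:stat}
\sum_{j=1}^Nf(\lambda_j)-N\int f\,d\mu_{fc}.
\end{equation}
For deterministic $\Sigma$ it is of order one after a suitable centering. Its central limit theorem (CLT) was obtained by Bai and Silverstein \cite{BS04} and extended by Pan and Zhou \cite{PZ} and by Najim and Yao \cite{NY}, among others.

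When the entries of $\Sigma$ are iid, the fluctuation is of order $\sqrt N$. Li and Yao \cite{LY} proved a CLT on this scale, in the language of scale mixtures. They assume only four moments, but their $f$ must be analytic on an interval that is in general larger than the one spanned by the nonzero limiting spectrum. Lee and Li \cite{LL} proved the CLT for $f$ analytic near the latter interval, under a hypothesis on the edges of the spectrum. Ji and Lee \cite{JL} found the same scale for deformed Wigner matrices with random diagonal.

The proofs in \cite{LY} and \cite{LL} both condition on $\Sigma$, compare the spectrum with a measure that depends on $\Sigma$, and then study the fluctuation of that measure. The comparison is the hard step. In \cite{LY} it comes from the CLT of \cite{PZ}. In \cite{LL} it comes from a local law, built on the work of Knowles and Yin \cite{KY} and on a fluctuation averaging expansion.

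In this paper we prove the theorem of \cite{LL} without this intermediate measure. We regard $S$ as a sum of $M$ iid matrices of rank one. To leading order, the $i$-th summand changes \eqref{eq:stat} by a function of the $i$-th entry of $\Sigma$ alone. Once these functions are subtracted, the Efron--Stein inequality bounds what is left. The same rank-one formula, used on the real axis, shows that there are no outliers. We use no local law, no CLT for deterministic populations and no earlier bound on extreme eigenvalues. The quoted inputs are the description of $\mu_{fc}$ in Lemma \ref{lem:law} and the two classical inequalities in Lemma \ref{lem:tools}.

\section{Model and main results}

\begin{definition}\label{def:model}
Fix $\gamma_0\in(0,\infty)\setminus\{1\}$, $c_0>0$, $l\in(0,1)$ and a probability measure $\nu$ with support $[l,1]$. We assume the following.
\begin{itemize}
\item $M=M(N)$ satisfies $|M/N-\gamma_0|\le N^{-1/2-c_0}$.
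\item The entries of the $M\times N$ matrix $X$ are real and iid, with $\E X_{11}=0$, $\E X_{11}^2=1/N$ and $\sup_N\E|\sqrt NX_{11}|^p<\infty$ for every $p$.
\item $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_M)$ is independent of $X$, and the $\sigma_i$ are iid with law $\nu$.
\end{itemize}
The eigenvalues of \eqref{eq:S} are denoted by $\lambda_1\ge\cdots\ge\lambda_N\ge0$.
\end{definition}

Write $\C_+$ for the open upper half-plane. The limiting measure is defined by the following classical statement; see \cite{MP,SB95,SC}, and \cite[Proposition 2.4]{HHN} for the positivity of the lower edge.

\begin{lemma}\label{lem:law}
For each $z\in\C_+$ the equation
\begin{equation}\label{eq:mp}
z=-\frac1m+\gamma_0\int\frac{t}{1+tm}\,d\nu(t)
\end{equation}
has exactly one solution $m=m(z)$ in $\C_+$. This solution is the Stieltjes transform $\int(x-z)^{-1}d\mu_{fc}(x)$ of a probability measure
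$$\mu_{fc}=(1-\gamma_0)^+\delta_0+\rho_{fc}(x)\,dx,$$
and the support of $\rho_{fc}$ is a compact subset of $(0,\infty)$.
\end{lemma}

\begin{definition}
Let $[L_-,L_+]$ be the convex hull of the support of $\rho_{fc}$, and put $D=\C\setminus(\{0\}\cup[L_-,L_+])$. The Stieltjes transform $m$ is holomorphic on $D$. For $t\in[l,1]$ and $z\in D$ set
$$g(t,z)=\frac{t\,m'(z)}{1+t\,m(z)}.$$
The denominator does not vanish, by Lemma \ref{lem:real} below.
\end{definition}

\begin{theorem}\label{thm:main}
In the model of Definition \ref{def:model}, let $f:[0,\infty)\to\R$ be a Borel function that is analytic in a neighborhood of $[L_-,L_+]$. Let $\Gamma$ be a counterclockwise contour bounding a domain $U$, such that $[L_-,L_+]\subset U$, $0\notin\overline U$, and $f$ continues analytically from $[L_-,L_+]$ to a neighborhood of $\overline U$. Put
$$F(t)=\frac1{2\pi\ii}\oint_\Gamma f(z)g(t,z)\,dz,\qquad t\in[l,1].$$
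Then
\begin{equation}\label{eq:expansion}
\sum_{j=1}^Nf(\lambda_j)-N\int f\,d\mu_{fc}=\sum_{i=1}^M\big(F(\sigma_i)-\E F(\sigma_i)\big)+O_\P\big(1+|M-\gamma_0N|\big).
\end{equation}
Consequently,
$$\frac1{\sqrt N}\sum_{j=1}^Nf(\lambda_j)-\sqrt N\int f\,d\mu_{fc}$$
tends in law to a centered Gaussian variable of variance $\gamma_0V$, where $V=\Var F(\sigma_1)$ is given by
\begin{multline}\label{eq:V}
V=-\frac1{4\pi^2}\oint_\Gamma\oint_\Gamma\int_l^1\frac{t^2m'(z_1)m'(z_2)f(z_1)f(z_2)}{(1+tm(z_1))(1+tm(z_2))}\,d\nu(t)\,dz_1\,dz_2\\
+\frac1{4\pi^2\gamma_0^2}\bigg(\oint_\Gamma f(z)m'(z)\Big(z+\frac1{m(z)}\Big)dz\bigg)^2.
\end{multline}
\end{theorem}

Here $O_\P(\epsilon_N)$ is a term whose ratio to $\epsilon_N$ is tight. No growth condition is placed on $f$ away from $[L_-,L_+]$. The expansion \eqref{eq:expansion} holds for complex-valued $f$ as well, with the same proof.

\begin{remark}
Theorem 1 of \cite{LL} has one more hypothesis. It requires convergence in probability to $L_\pm$ of the edges of the measure obtained by replacing $(\nu,\gamma_0)$ in \eqref{eq:mp} with $(\frac1M\sum_i\delta_{\sigma_i},M/N)$. We do not need it.
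\end{remark}

\begin{remark}
The variance is printed in \cite{LL} as $V$ rather than $\gamma_0V$. The proof there also ends with a sum of $M$ iid terms divided by $\sqrt N$, and the ratio $M/N$ is lost in the last step. The case $f(x)=x$ shows that the factor is needed. On one hand, $\Tr S-\sum_i\sigma_i=\sum_i\sigma_i(\sum_jX_{ij}^2-1)$ is bounded in $L^2$, so the limiting variance is $\gamma_0\Var\sigma_1$. On the other hand, $zg(t,z)$ extends holomorphically to $\C\setminus[L_-,L_+]$ and equals $t/z+O(z^{-2})$ at infinity. Hence $F(t)=t$ and $V=\Var\sigma_1>0$.
\end{remark}

The theorem follows from two independent propositions, both for the model of Definition \ref{def:model}. The first is \eqref{eq:expansion} for the resolvent. Let $G(z)=(S-z)^{-1}$ and $\|Z\|_2=(\E|Z|^2)^{1/2}$, and define
\begin{equation}\label{eq:R}
\RN(z)=\Tr G(z)-Nm(z)+\sum_{i=1}^M\big(g(\sigma_i,z)-\E g(\sigma_i,z)\big).
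\end{equation}

\begin{proposition}\label{prop:resolvent}
For every $r>0$ there are a constant $C$ and an integer $K\ge1$ such that, for all $N$ and all nonreal $z$ with $|z|\le r$,
$$\|\RN(z)\|_2\le C\,\frac{1+|M-\gamma_0N|}{|\Im z|^K}.$$
\end{proposition}

The proof is in Section \ref{sec:resolvent}. The size of $K$ is irrelevant, so crude bounds suffice at every step. The ingredients are familiar. Martingale bounds on the variance of $\Tr G$ are used, for instance, in \cite{BS98,Shch}, and subtracting the linear part first is the projection method of Hoeffding and H\'ajek. From Haagerup and Thorbj{\o}rnsen \cite{HT} we take the idea of allowing any power of $|\Im z|^{-1}$, and the idea of treating an approximate solution of the limiting equation as an exact solution at a nearby point.

\begin{proposition}\label{prop:edges}
If $0<a<L_-$ and $b>L_+$, then
$$\P\big(a\le\lambda_{M\wedge N}\le\lambda_1\le b\big)\to1.$$
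\end{proposition}

Results of this type are due to Bai and Silverstein \cite{BS98,BS99}, and \cite{LL} deduces one from the local law. Section \ref{sec:barrier} gives a direct proof by the barrier method of Batson, Spielman and Srivastava \cite{BSS}. That method was applied to random covariance matrices by Srivastava and Vershynin \cite{SV}. Chafa\"i and Tikhomirov \cite{CT} made it sharp in the isotropic case by adding ``regularity shifts'' of the barrier; see also Webb and Lynch-Davies \cite{WL}.

We avoid constructing shifts by optimizing over the position of the barrier, with a penalty. For a linear penalty this gives the dual form of the regularized eigenvalue of Allen-Zhu, Liao and Orecchia \cite{ALO}. We use an exponential penalty instead. Its first-order condition supplies both of the bounds that a rank-one step requires.

\section{Preliminaries}

Throughout, $C$ is a constant independent of $N$ that may change from line to line.

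\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item (Efron--Stein inequality \cite{ES}, \cite[Theorem 3.1]{BLM}.) Let $Z$ be a square-integrable complex function of independent variables $Y_1,\ldots,Y_M$. For each $i$ let $Z_i$ be a square-integrable function of $(Y_j)_{j\ne i}$. Then
\begin{equation}\label{eq:ES}
\|Z-\E Z\|_2^2\le\sum_{i=1}^M\|Z-Z_i\|_2^2.
\end{equation}
\item (\cite[Lemma B.26]{BSbook}.) Let $\y\in\R^d$ have iid entries distributed as $X_{11}$, and let $A$ be a deterministic complex $d\times d$ matrix. Then $\E\,\y^TA\y=\frac1N\Tr A$ and
\begin{equation}\label{eq:quad}
\E\Big|\y^TA\y-\frac1N\Tr A\Big|^4\le\frac{C}{N^4}(\Tr AA^*)^2,
\end{equation}
where $C$ depends only on a bound for $\E|\sqrt NX_{11}|^8$.
\end{enumerate}
\end{lemma}

We also use the Sherman--Morrison formula. If $A$ is invertible and $1+s\,\y^TA^{-1}\y\ne0$, then
\begin{equation}\label{eq:SM}
(A+s\,\y\y^T)^{-1}=A^{-1}-\frac{s\,A^{-1}\y\y^TA^{-1}}{1+s\,\y^TA^{-1}\y}.
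\end{equation}

Suppose $q$ is the Stieltjes transform of a finite positive measure on $[0,\infty)$, and $\eta=\Im z>0$. Directly from the integral, $\Im(zq(z))\ge0$ and $|q'(z)|\le\Im q(z)/\eta$. For $t\ge0$ the first bound gives $\Im(z(1+tq))\ge\eta$, and the second gives $|tq'|\le\Im(1+tq)/\eta$. Therefore
\begin{equation}\label{eq:denom}
\frac1{|1+tq(z)|}\le\frac{|z|}\eta,\qquad\Big|\frac{tq'(z)}{1+tq(z)}\Big|\le\frac1\eta.
\end{equation}

The next two lemmas are deterministic, and are proved in Appendix \ref{app}. The first is part of the analysis of Silverstein and Choi \cite{SC}. The second is a form of the Helffer--Sj\"ostrand formula \cite{HS}.

\begin{lemma}\label{lem:real}
We have $1+tm(z)\ne0$ for all $t\in[l,1]$ and $z\in D$, and \eqref{eq:mp} holds throughout $D$. Moreover:
\begin{enumerate}
\item $-1<m(x)<0$ if $x>L_+$;
\item $m(x)>0$ if $0<x<L_-$ and $\gamma_0>1$;
\item $m(x)<-1/l$ if $0<x<L_-$ and $\gamma_0<1$.
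\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:contour}
Let $\Gamma$ be a contour bounding a domain $U$, let $I\subset U$ be a compact real interval, and let $K\ge1$ be an integer. There is a constant $C$ such that
$$\Big|\oint_\Gamma H(z)\,dz\Big|\le C\iint_U|H(x+\ii y)|\,|y|^K\,dx\,dy$$
for every function $H$ holomorphic in a neighborhood of $\overline U$ with $I$ removed.
\end{lemma}

\section{An expansion of the resolvent: proof of Proposition \ref{prop:resolvent}}\label{sec:resolvent}

By conjugation we may assume $\eta=\Im z>0$. We write $A\lesssim B$ if $A\le C\eta^{-K}B$ for all $z\in\C_+$ with $|z|\le r$, where $C$ and $K$ do not depend on $N$ or $z$. Put
$$\delta=\frac{1+|M-\gamma_0N|}N\le\frac2{\sqrt N},\qquad w=\frac1N\E\Tr G(z).$$
Let $\x_i^T$ be the $i$-th row of $X$, so that $S=\sum_i\sigma_i\x_i\x_i^T$. Define
$$G_i(z)=(S-\sigma_i\x_i\x_i^T-z)^{-1},\qquad q_i(z)=\x_i^TG_i(z)\x_i.$$
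Then $G_i$ is independent of $(\sigma_i,\x_i)$, and $q_i$ is independent of $\sigma_i$. The bounds \eqref{eq:denom} apply to $q_i$, $w$ and $m$. Since $q_i'=\x_i^TG_i^2\x_i$, formula \eqref{eq:SM} gives
\begin{equation}\label{eq:rankone}
\Tr G-\Tr G_i=-\frac{\sigma_iq_i'}{1+\sigma_iq_i},\qquad\sigma_i\x_i^TG\x_i=\frac{\sigma_iq_i}{1+\sigma_iq_i}.
\end{equation}
In particular $|\Tr G-\Tr G_i|\le1/\eta$. Applying \eqref{eq:ES} with $Y_i=(\sigma_i,\x_i)$, we get $\|\Tr G-Nw\|_2\le\sqrt M/\eta$. These two bounds and \eqref{eq:quad}, used conditionally on $G_i$, yield
\begin{equation}\label{eq:qw}
|\E q_i-w|\lesssim N^{-1},\qquad\|q_i-w\|_2\lesssim N^{-1/2}.
\end{equation}

\medskip\noindent{\bf Estimate of the mean.}
Take the expected trace of $I+zG=SG$. By \eqref{eq:rankone},
$$1+zw=\frac MN\,\E\frac{\sigma_1q_1}{1+\sigma_1q_1}.$$
We expand around $w$:
$$\frac{\sigma_1q_1}{1+\sigma_1q_1}=\frac{\sigma_1w}{1+\sigma_1w}+\frac{\sigma_1(q_1-w)}{(1+\sigma_1w)^2}-\frac{\sigma_1^2(q_1-w)^2}{(1+\sigma_1w)^2(1+\sigma_1q_1)}.$$
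The expectation of the middle term factorizes, because $\sigma_1$ and $q_1$ are independent. By \eqref{eq:denom} and \eqref{eq:qw}, each of the last two terms has expectation of modulus $\lesssim N^{-1}$. Replacing $M/N$ by $\gamma_0$, we obtain
$$|w|\,|z-\tilde z|\lesssim\delta,\qquad\text{where}\quad\tilde z=-\frac1w+\gamma_0\int\frac t{1+tw}\,d\nu(t).$$
Jensen's inequality and $\E\Tr S\le M$ give
$$|w|\ge\Im w\ge\E\frac1N\sum_{j=1}^N\frac\eta{(\lambda_j+r)^2}\ge\frac\eta{(M/N+r)^2}.$$
Hence $|z-\tilde z|\lesssim\delta$.

If $|z-\tilde z|\le\eta/2$, then $\Im\tilde z\ge\eta/2$ and $w\in\C_+$ solves \eqref{eq:mp} at $\tilde z$. By uniqueness $w=m(\tilde z)$, so $|w-m(z)|\le2|z-\tilde z|/\eta^2$. If $|z-\tilde z|>\eta/2$, then $|w-m(z)|\le2/\eta\le4|z-\tilde z|/\eta^2$. In both cases $|w-m|\lesssim\delta$, that is,
\begin{equation}\label{eq:mean}
|\E\RN|=N|w-m|\lesssim N\delta.
\end{equation}

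\medskip\noindent{\bf Estimate of the variance.}
By \eqref{eq:qw} and \eqref{eq:mean}, $\|q_i-m\|_2\lesssim N^{-1/2}$. As $r$ is arbitrary, this also holds on the circle of radius $\eta/2$ about $z$. Cauchy's formula on that circle gives $\|q_i'-m'\|_2\lesssim N^{-1/2}$.

Let $Z_i$ be obtained from \eqref{eq:R} by replacing $G$ with $G_i$ and deleting the term $g(\sigma_i,z)$. Then $Z_i$ does not depend on $(\sigma_i,\x_i)$, and by \eqref{eq:rankone}
$$\RN-Z_i=\frac{\sigma_im'}{1+\sigma_im}-\frac{\sigma_iq_i'}{1+\sigma_iq_i}=\frac{\sigma_i(m'-q_i')+\sigma_i\,g(\sigma_i,z)(q_i-m)}{1+\sigma_iq_i}.$$
By \eqref{eq:denom}, $\|\RN-Z_i\|_2\lesssim N^{-1/2}$. A second use of \eqref{eq:ES} gives $\|\RN-\E\RN\|_2\lesssim1$. Together with \eqref{eq:mean}, this proves the proposition.\qed

\section{A barrier argument: proof of Proposition \ref{prop:edges}}\label{sec:barrier}

Both edges are handled by one lemma, in which the weights may have either sign.

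\begin{lemma}\label{lem:barrier}
Fix $C_0,\theta>0$ and $c\in(0,1]$, and let $n,d\le C_0N$. Let $\y_1,\ldots,\y_n\in\R^d$ be independent, with iid entries distributed as $X_{11}$. Let $P$ be a positive definite $d\times d$ matrix and let $s_1,\ldots,s_n\in[-1,1]$. These may be random, provided $(P,s_1,\ldots,s_n)$ is independent of $(\y_1,\ldots,\y_n)$. Assume that
$$\frac1N\Tr P^{-1}\to\theta\ \text{ in probability},\qquad1+s_k\theta\ge c\ \text{ for all }k.$$
Then for each $\epsilon>0$, with probability tending to one,
$$\lambda_{\min}\Big(P+\sum_{k=1}^ns_k\y_k\y_k^T\Big)\ge\frac1N\sum_{k=1}^n\frac{s_k}{1+s_k\theta}-\epsilon.$$
\end{lemma}

\begin{proof}
Constants may depend on $C_0$, $\theta$, $c$ and $\epsilon$. Let
$$\Lambda(\phi)=\frac\epsilon2\,e^{p(\phi-\theta)},\qquad p=\frac{2C_0}{\epsilon\theta^2},$$
so that $\theta^2\Lambda'(\theta)=C_0$. For a real symmetric $d\times d$ matrix $B$ define
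\begin{equation}\label{eq:Psi}
\Psi(B)=\max_{u<\lambda_{\min}(B)}\Big\{u-\Lambda\Big(\frac1N\Tr(B-u)^{-1}\Big)\Big\}.
\end{equation}
The expression in braces is strictly concave in $u$ and tends to $-\infty$ at both ends of its range. So there is a unique maximizer, and it depends continuously on $B$. Clearly $\Psi(B)\le\lambda_{\min}(B)$. The choice $u=0$ shows that $\Psi(P)\ge-\Lambda(\frac1N\Tr P^{-1})$, and this lower bound tends to $-\epsilon/2$ in probability.

\medskip\noindent{\bf The maximizer.}
At the maximizing $u$, put $Q=(B-u)^{-1}$ and $\phi=\frac1N\Tr Q>0$. The first-order condition is
\begin{equation}\label{eq:foc}
\Lambda'(\phi)\,\frac1N\Tr Q^2=1.
\end{equation}
Since $(\Tr Q)^2\le d\Tr Q^2$, it implies $\phi^2\Lambda'(\phi)\le d/N\le\theta^2\Lambda'(\theta)$. As $\Lambda'$ is positive and increasing, we conclude that for every $B$
\begin{equation}\label{eq:two}
\phi\le\theta,\qquad\frac1N\Tr Q^2\le\frac1{\Lambda'(0)}.
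\end{equation}

\medskip\noindent{\bf One step.}
Let $B_k=P+\sum_{j\le k}s_j\y_j\y_j^T$, and let $\mathcal F_k$ be generated by $P$, all the weights, and $\y_1,\ldots,\y_k$. In step $k$, let $u$, $Q$ and $\phi$ be the quantities attached to $B_{k-1}$. They are $\mathcal F_{k-1}$-measurable. Define the nonnegative variables
$$\alpha_k=\y_k^TQ\y_k,\qquad\xi_k=\Lambda'(\phi)\,\y_k^TQ^2\y_k.$$
By \eqref{eq:quad}, \eqref{eq:foc}, \eqref{eq:two} and $\Tr Q^4\le(\Tr Q^2)^2$,
\begin{equation}\label{eq:moments}
\E[\xi_k\mid\mathcal F_{k-1}]=1,\qquad\E|\xi_k-1|^4\le C,\qquad\E|\alpha_k-\phi|^4\le CN^{-2}.
\end{equation}
By Markov's inequality, a union bound and $\phi\le\theta$, the event
$$\mathcal E=\big\{\alpha_k\le\theta+N^{-1/8}\text{ and }\xi_k\le N^{1/2}\text{ for all }k\le n\big\}$$
has probability at least $1-CN^{-1/2}$.

We work on $\mathcal E$, with $N$ large. On the interval $0\le\alpha\le\theta+N^{-1/8}$ we have $1+s_k\alpha\ge c/2$, and $\alpha\mapsto s_k/(1+s_k\alpha)$ is nonincreasing with bounded derivative. Hence $\beta_k=s_k/(1+s_k\alpha_k)$ satisfies
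$$|\beta_k|\le\frac2c,\qquad\beta_k\ge\frac{s_k}{1+s_k\theta}-CN^{-1/8}.$$
Because $1+s_k\alpha_k>0$, the matrix
$$B_k-u=Q^{-1/2}\big(I+s_kQ^{1/2}\y_k\y_k^TQ^{1/2}\big)Q^{-1/2}$$
is positive definite. So the same $u$ is admissible in \eqref{eq:Psi} for $B_k$. By \eqref{eq:SM},
$$\frac1N\Tr(B_k-u)^{-1}=\phi-h,\qquad h=\frac{\beta_k\xi_k}{N\Lambda'(\phi)}=O(N^{-1/2}).$$
Since $\Lambda(\phi)-\Lambda(\phi-h)=\Lambda'(\phi)(1-e^{-ph})/p$ and $\xi_k\ge0$, it follows that
\begin{equation}\label{eq:step}
\Psi(B_k)-\Psi(B_{k-1})\ge\Lambda(\phi)-\Lambda(\phi-h)=\frac{\beta_k\xi_k}N\big(1+O(N^{-1/2})\big)\ge\frac{v_k\xi_k}N,
\end{equation}
where $v_k=s_k/(1+s_k\theta)-CN^{-1/8}$ for a suitable constant $C$.

\medskip\noindent{\bf Summation.}
Adding \eqref{eq:step} over $k$, we find that on $\mathcal E$
$$\lambda_{\min}(B_n)\ge\Psi(B_n)\ge\Psi(P)+\frac1N\sum_{k=1}^nv_k+\frac1N\sum_{k=1}^nv_k(\xi_k-1).$$
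The $v_k$ are bounded and $\mathcal F_0$-measurable. By \eqref{eq:moments}, the last term is a sum of martingale differences with total variance $O(1/N)$, so it tends to zero in probability. The lower bound on $\Psi(P)$ now gives the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edges}]
Let $\epsilon>0$. The inequalities below hold with probability tending to one. For real $x\in D$, the law of large numbers and Lemma \ref{lem:real} give
\begin{equation}\label{eq:lln}
\frac1N\sum_{i=1}^M\frac{\sigma_i}{1+\sigma_im(x)}\to x+\frac1{m(x)}\qquad\text{in probability}.
\end{equation}

\medskip\noindent{\bf The upper edge.}
Take $\theta=-m(b)\in(0,1)$, $P=\theta^{-1}I_N$, $\y_i=\x_i$ and $s_i=-\sigma_i$. Then $1+s_i\theta\ge1-\theta>0$. Lemma \ref{lem:barrier} and \eqref{eq:lln} give $\theta^{-1}-\lambda_1\ge-b+\theta^{-1}-2\epsilon$. Thus $\lambda_1\le b+2\epsilon$.

\medskip\noindent{\bf The lower edge for $\gamma_0>1$.}
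Here $M>N$ for large $N$. Take $\theta=m(a)>0$, $P=\theta^{-1}I_N$, $\y_i=\x_i$ and $s_i=\sigma_i$. In the same way $\theta^{-1}+\lambda_N\ge a+\theta^{-1}-2\epsilon$. Thus $\lambda_N\ge a-2\epsilon$.

\medskip\noindent{\bf The lower edge for $\gamma_0<1$.}
Here $M<N$ for large $N$, and $\lambda_M$ is the least eigenvalue of $\Sigma^{1/2}XX^T\Sigma^{1/2}$. Let $\y_1,\ldots,\y_N\in\R^M$ be the columns of $X$, let $s_k=1$, and put
$$P=-a\big(m(a)I_M+\Sigma^{-1}\big).$$
Since $m(a)<-1/l$, the eigenvalues of $P$ lie in a fixed compact subset of $(0,\infty)$. By \eqref{eq:lln},
$$\frac1N\Tr P^{-1}=-\frac1{aN}\sum_{i=1}^M\frac{\sigma_i}{1+\sigma_im(a)}\to\theta:=-1-\frac1{a\,m(a)}>0.$$
Note that $1/(1+\theta)=-a\,m(a)$. Lemma \ref{lem:barrier} therefore gives $\lambda_{\min}(P+XX^T)\ge-a\,m(a)-\epsilon$, which means $XX^T\succeq a\Sigma^{-1}-\epsilon I$. Multiplying by $\Sigma^{1/2}$ on both sides and using $\Sigma\preceq I$, we get $\lambda_M\ge a-\epsilon$.

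\medskip
Since $a\in(0,L_-)$, $b>L_+$ and $\epsilon>0$ are arbitrary, the proposition follows.
\end{proof}

\section{Proof of the main theorem}

Choose $0<a<L_-$ and $b>L_+$ so that $I=[a,b]$ lies in $U$ and $f$ agrees on $I$ with its analytic continuation. By Proposition \ref{prop:edges}, the event
$$\Omega_N=\{\lambda_1,\ldots,\lambda_{M\wedge N}\in I\}$$
has probability tending to one. The remaining $(N-M)^+$ eigenvalues are zero, and $0$ lies outside $\Gamma$. On $\Omega_N$, Cauchy's formula and \eqref{eq:R} give
\begin{align}
\sum_{j=1}^Nf(\lambda_j)-N\int f\,d\mu_{fc}
&=-\frac1{2\pi\ii}\oint_\Gamma f(z)\big(\Tr G(z)-Nm(z)\big)\,dz+e_N\notag\\
&=\sum_{i=1}^M\big(F(\sigma_i)-\E F(\sigma_i)\big)-\frac1{2\pi\ii}\oint_\Gamma f(z)\RN(z)\,dz+e_N,\label{eq:cauchy}
\end{align}
where $e_N=f(0)\big[(N-M)^+-N(1-\gamma_0)^+\big]$. Note that $|e_N|\le|f(0)|\,|M-\gamma_0N|$.

Take $r$ with $U\subset\{|z|\le r\}$, and let $K$ be given by Proposition \ref{prop:resolvent}. On $\Omega_N$ the function $\RN$ is holomorphic off $\{0\}\cup I$, by Lemma \ref{lem:real}. So Lemma \ref{lem:contour} applies to $H=f\RN$, and
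$$\E\Big[\mathbf 1_{\Omega_N}\Big|\oint_\Gamma f(z)\RN(z)\,dz\Big|\Big]\le C\iint_U\|\RN(x+\ii y)\|_2\,|y|^K\,dx\,dy\le C\big(1+|M-\gamma_0N|\big).$$
By Markov's inequality and \eqref{eq:cauchy}, this proves \eqref{eq:expansion}.

The function $F$ is continuous on $[l,1]$ by Lemma \ref{lem:real}. It is real-valued, as one sees by deforming $\Gamma$ to a contour symmetric about the real axis. Since $|M-\gamma_0N|=o(\sqrt N)$, the error in \eqref{eq:expansion} is negligible after division by $\sqrt N$. The classical CLT and $M/N\to\gamma_0$ then give a centered Gaussian limit of variance $\gamma_0\Var F(\sigma_1)$.

Finally, $\E F(\sigma_1)^2$ is the first term of \eqref{eq:V}. By \eqref{eq:mp},
$$\E F(\sigma_1)=\frac1{2\pi\ii\gamma_0}\oint_\Gamma f(z)m'(z)\Big(z+\frac1{m(z)}\Big)dz,$$
so $-(\E F(\sigma_1))^2$ is the second term.\qed

\appendix

\section{Proof of two auxiliary lemmas}\label{app}

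\begin{proof}[Proof of Lemma \ref{lem:real}]
For nonreal $z$ we have $\Im m(z)\ne0$, so $1+tm(z)\ne0$. The imaginary part of \eqref{eq:mp} shows that
\begin{equation}\label{eq:imag}
\gamma_0\int\frac{t^2}{|t+1/m(z)|^2}\,d\nu(t)=1-\frac{|m(z)|^2\Im z}{\Im m(z)}\le1,\qquad z\in\C_+.
\end{equation}
Suppose $-1/m(x_0)\in[l,1]$ for some real $x_0\in D$. Since $m'(x_0)>0$, the function $-1/m$ maps a small real interval around $x_0$ onto an open interval $J$. This interval meets the support of $\nu$, so $\nu(J)>0$. Fatou's lemma and \eqref{eq:imag} give
$$\gamma_0\int\frac{t^2}{(t-s)^2}\,d\nu(t)\le1\qquad\text{for all }s\in J.$$
But the integral of the left side over $s\in J$ is infinite, by Tonelli's theorem. This contradiction proves the first claim. The identity $1+zm=\gamma_0m\int t(1+tm)^{-1}d\nu(t)$ now extends to $D$ by continuity. It forces $m\ne0$, and so gives \eqref{eq:mp} on $D$.

We have shown that on $D\cap\R$ the continuous function $m$ omits $[-1/l,-1]$. On $(L_+,\infty)$ it is negative and tends to $0$ at infinity, which gives the first item. If $\gamma_0>1$, then $\mu_{fc}$ is supported in $[L_-,L_+]$, which gives the second. If $\gamma_0<1$, the atom at zero makes $m(x)\to-\infty$ as $x\downarrow0$, which gives the third.
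\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contour}]
Choose $\varphi,\psi\in C_c^\infty(\R)$ with $\varphi=1$ near $I$, $\psi=1$ near $0$, and $\operatorname{supp}\varphi+\ii\operatorname{supp}\psi\subset U$. Put
$$\chi(x+\ii y)=\psi(y)\sum_{k=0}^K\varphi^{(k)}(x)\frac{(\ii y)^k}{k!}.$$
Then $\chi$ has compact support in $U$ and equals $1$ in a complex neighborhood of $I$. With $\bar\partial=\frac12(\partial_x+\ii\partial_y)$, the sum telescopes:
$$2\,\bar\partial\chi=\psi(y)\varphi^{(K+1)}(x)\frac{(\ii y)^K}{K!}+\ii\psi'(y)\sum_{k=0}^K\varphi^{(k)}(x)\frac{(\ii y)^k}{k!}.$$
As $\psi'$ vanishes near $0$, we have $|\bar\partial\chi|\le C|y|^K$. The function $(1-\chi)H$ is smooth near $\overline U$ and equals $H$ on $\Gamma$. Green's formula gives
$$\oint_\Gamma H\,dz=-2\ii\iint_UH\,\bar\partial\chi\,dx\,dy,$$
and the bound follows.
\end{proof}

\end{document}
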